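# Burning in the Glauber dynamics with fewer colors than the degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The burn-in method for the Glauber dynamics on $k$-colorings rests on one estimate: in a graph of large girth and maximum degree $\Delta$, a vertex soon has about $ke^{-\Delta/k}$ available colors or more. This is known for $k\ge(1+\epsilon)\Delta$, but the bound is meaningful down to $k\approx\Delta/\ln\Delta$. We prove it for $(1+\epsilon)\Delta/\ln\Delta\le k\le2\Delta$ and large constant $\Delta$, for quasi-polynomial time, from a monochromatic or uniformly random start. The result holds on all $n$-vertex graphs of girth at least $C(\Delta)\ln\ln n$ and on random regular graphs. On these graphs the dynamics itself finds a proper coloring, with high probability, within $(\frac12+\epsilon)n\ln n$ steps. On graphs of girth five with $\Delta\ge\ln^3n$, it finds one in $O(n\log n)$ steps when $k\ge(1+\epsilon)\Delta/\ln\ln\Delta$.

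In contrast with the case $k>\Delta$, the degree and the girth cannot both be constant: for $3\le k\le\Delta/2$ the zero-temperature dynamics is trapped on some bipartite graphs of girth $\Omega(\ln\ln n/\ln\Delta)$. On the infinite regular tree, $\Delta/\ln\Delta$ is asymptotically the exact threshold for the disappearance of monochromatic edges.

## 1 Introduction

Markov chains on colorings are used both to sample a coloring and, as local search, to find one. The first use has a well developed theory. We show that one of its tools, burn-in, also applies to the second, with far fewer colors than sampling requires.

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$. The (heat-bath) Glauber dynamics is usually defined on all of $\Omega=[k]^V$, because path coupling passes through improper assignments. Write $A(X,v)=[k]\setminus X(N(v))$ for the set of colors available to $v$. One step from $X$ is as follows.

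- (a) Pick a uniformly random vertex $v$.
- (b) If $A(X,v)\neq\emptyset$, give $v$ a uniformly random color from $A(X,v)$.
- (c) Otherwise, recolor $v$ by a *fallback rule*.

Step (c) never occurs when $k>\Delta$. We allow any fallback rule that draws the new color from a distribution determined by the color of $v$ and the multiset of colors on $N(v)$. Two examples are the *lazy* rule, which keeps the old color, and the *zero-temperature* rule, which picks a random least frequent color. Under any rule a proper coloring stays proper. We measure time $t$ continuously, updating each vertex at rate 1, so that a unit of time is about $n$ steps.

Jerrum [16] showed that the dynamics mixes in $O(n\log n)$ steps when $k>2\Delta$. Dyer and Frieze [8] introduced the burn-in method to go further. For large girth and $\Delta=\Omega(\log n)$, they showed that after a short run each vertex has at least about $ke^{-\Delta/k}$ available colors. Hayes [12] proved this *local uniformity* property for girth five, any large $\Delta$, any initial state, and $k\ge(1+\delta)\Delta$. At constant degree it fails on a positive fraction of the vertices. Dyer, Frieze, Hayes and Vigoda [9] showed how to tolerate those vertices, and so removed the assumption $\Delta=\Omega(\log n)$ from the mixing bounds at $1.763\Delta$ and $1.489\Delta$ colors.

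Jain, Mizgerd and Vigoda [15] recently proved local uniformity and optimal mixing for the Metropolis chain at girth seven, again for $k\ge(1+\delta)\Delta$. Rapid mixing with $(1+\delta)\Delta$ colors and large $\Delta$ has since been obtained for girth five [6] and for all graphs [23], and a recent preprint reaches $\Delta+2$ colors [24].

All of this stops at $k=\Delta$. Below that point there are frozen colorings, and approximate counting is NP-hard for even $k$, even on triangle-free graphs [11]. Yet $ke^{-\Delta/k}$ stays large until $k$ falls to $\Delta/\ln\Delta$. Does burn-in continue to work in this range? If it does, the improper states are more than a technical device, since the dynamics should then turn one of them into a proper coloring.

Frozen colorings force some restriction on the start. Call $X_0$ *$K$-slack* if either it is a fixed assignment in which every vertex has at least $K$ available colors, or it is uniformly random in $\Omega$ and $k\ge K$. The monochromatic assignment is $(k-1)$-slack.

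Our main result is the following. Throughout, $C=4000\,\Delta\ln\Delta$, and $d(v)$ is the degree of $v$.

**Theorem 1.** *For all $\epsilon,\gamma\in(0,\frac12]$ there is $\Delta_0$ such that the following holds for every $\Delta\ge\Delta_0$ and all sufficiently large $n$. Let $G$ have $n$ vertices, maximum degree at most $\Delta$ and girth at least $C\ln\ln n$. Let $k\le2\Delta$, and let $X_0$ be $K$-slack for $K=(1+\epsilon)\Delta/\ln\Delta$. Then, under any fallback rule:*

- (a) *For every vertex $v$ and every $t\in[2\ln\Delta,\,n^{\ln n}]$,*
$$\Pr\left(|A(X_t,v)|<(1-\gamma)ke^{-d(v)/k}\right)\le\exp(-\Delta^{\epsilon/7}).$$
- (b) *At every time $t\le\ln^2n$, each edge is monochromatic with probability at most $3\Delta^4e^{-(2-\gamma)t}+n^{-\ln n}$.*
- (c) *With probability tending to 1 as $n\to\infty$, the coloring is proper after $(\frac12+\gamma)\,n\ln n$ steps.*

*The same conclusions hold, without the girth assumption, for all but a $o(1)$ fraction of the $\Delta$-regular graphs on $n$ vertices.*

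The constant $\frac12$ is optimal. From the monochromatic start on a regular graph, it takes that long just to update an endpoint of every edge. We do not claim that the coloring found is close to uniformly distributed.

At larger degrees, girth five suffices for $o(\Delta)$ colors.

**Theorem 2.** *For all $\epsilon,\gamma\in(0,\frac12]$ there is $\Delta_0$ such that the following holds. Let $G$ have girth at least 5 and maximum degree at most $\Delta$, where $\Delta\ge\max\{\Delta_0,\ln^3n\}$. Let $X_0$ be $K$-slack for $K=(1+\epsilon)\Delta/\ln\ln\Delta$. Then with probability at least $1-e^{-\sqrt\Delta/2}$,*
$$|A(X_t,v)|\ge(1-\gamma)ke^{-d(v)/k}\quad\text{for all }v\text{ and all }t\in[3\ln\ln\Delta,\ \exp(\Delta^{1/3})].$$
*With probability tending to 1 as $n\to\infty$, the coloring is proper after $(\frac12+\gamma)\,n\ln(n\Delta)$ steps.*

In view of [9], one might expect that the degree and the girth could both be taken constant. This is false.

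**Theorem 3.** *Let $3\le k\le\Delta/2$, $g\ge5$ and $\Delta^{3g}\le\ln n$. There is a bipartite graph with $n$ vertices, maximum degree at most $\Delta$ and girth at least $g$ with the following property. Under the lazy or the zero-temperature rule, from the monochromatic or the uniformly random start, with probability tending to 1 the dynamics never reaches a proper coloring.*

So, for these two rules, $\ln\ln n$ is the right order of the girth in Theorem 1, and the degree in Theorem 2 must be at least a power of $\ln n$. Finally, $\Delta/\ln\Delta$ is the true threshold for the decay in Theorem 1(b).

**Theorem 4.** *For every $\epsilon\in(0,\frac12]$ and all large $\Delta$ there is $t_0$ such that the following holds under any fallback rule, from the monochromatic or the uniformly random start.*

- (a) *Let $(1+\epsilon)\Delta/\ln\Delta\le k\le2\Delta$. On every finite or infinite graph of maximum degree at most $\Delta$ and girth $g\le\infty$, each edge is monochromatic at time $t$ with probability at most $e^{-t}$, for $t_0\le t\le e^{g/(2C)}$.*
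- (b) *Let $k\le(1-\epsilon)\Delta/\ln\Delta$. On the infinite $\Delta$-regular tree, at every time, each vertex lies on a monochromatic edge with probability at least $\epsilon/2$.*

Part (b) is a short deduction from a theorem of Rahman and Virág [21].

The colorings in these theorems were known to exist. Kim [18] proved that $(1+o(1))\Delta/\ln\Delta$ colors suffice at girth five. Molloy [20] proved the same for triangle-free graphs, using a recoloring algorithm designed for the purpose (see also [2]). No efficient algorithm is known to improve the constant on random graphs [1]. What is new here is that the unmodified Glauber dynamics reaches this bound.

Hurley and Pirot [14] studied the available colors in this range of $k$ under the uniform distribution, which does not describe a chain that has not mixed. Rapid mixing with $O(\Delta/\log\Delta)$ colors is known for planar graphs [13] and complete trees [22], both of which have small degeneracy. Closest in spirit is the work of Liu, Mohanty, Raghavendra, Rajaraman and Wu [19]. By an entropy argument, they show that the hard-core dynamics finds large independent sets in triangle-free graphs without mixing.

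The proofs of local uniformity cited above start from the bound $|A(X,v)|\ge k-\Delta$. Without it the argument is circular, since a vertex has many available colors only because its neighbors had many. We call a failure a *seed* if it is not preceded by failures at several neighbors. Our main estimate says that seeds are rare, jointly over space and time. To prove it we fix the trajectory of a vertex $v$, which makes the branches at $v$ independent, as in the dynamic cavity method [17]. There are so few trajectories that we can take a union bound over all of them. Sparsity then shows that any small cluster of failures consists largely of seeds, and a device of Aizenman and Lebowitz [3] excludes large clusters. A monochromatic edge can survive only by following failures or by avoiding updates.

## 2 Preliminaries

Each vertex has a Poisson clock of rate 1, and each ring carries an independent uniform *mark*. At a ring of $v$, the new color is a fixed function of the mark, the color of $v$, and the multiset of colors on $N(v)$. Trajectories are right-continuous. We always assume that $\Delta$ is large in terms of $\epsilon$ and $\gamma$.

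The following coupon collector estimate is standard; versions appear in [8, 20].

**Lemma 5.** *Let $Q$ be a set of $\kappa$ colors. Let $(\xi_w)$ be at most $d$ independent random variables with $\Pr(\xi_w=c)\le1/L$ for all $c\in Q$, where $L\ge2$ and $d/\kappa\le\gamma L/8$. Then, except with probability $\exp(-\gamma^2\kappa e^{-d/\kappa}/64)$, at least $(1-\gamma/2)\kappa e^{-d/\kappa}$ colors of $Q$ are taken by no $\xi_w$.*

*Proof.* Let $x_c=\sum_w\Pr(\xi_w=c)$, so that $\sum_{c\in Q}x_c\le d$. Color $c$ is missed with probability at least $\exp(-(1+2/L)x_c)$. By convexity, the expected number $\mu$ of missed colors satisfies
$$\mu\ge\kappa\exp(-(1+2/L)d/\kappa)\ge(1-\gamma/4)\kappa e^{-d/\kappa}.$$
The indicators of missed colors are negatively associated, so the Chernoff bound applies to their sum [7]. The sum is therefore below $(1-\gamma/4)\mu$ with probability at most $\exp(-\gamma^2\mu/32)$. □

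From here to the end of Section 4, we take $K$, $k$ and $X_0$ as in Theorem 1, and assume that $n$ is large in terms of $\Delta$. Set
$$L=\Delta^{\epsilon/3},\qquad T=2\ln\Delta,\qquad R=\lceil16\Delta T\rceil,\qquad\eta=\frac1{12R},\qquad r=\lceil\ln^2n\rceil.$$
For $\kappa\ge K$ and $d\le\Delta$ we have $d/\kappa\le\ln\Delta$ and $\kappa e^{-d/\kappa}\ge\Delta^{\epsilon/2}/\ln\Delta$. Hence, as $\Delta\to\infty$,
$$L=o(\kappa e^{-d/\kappa}).\tag{1}$$
In particular Lemma 5 applies, with failure probability at most $e^{-L}$.

Apart from the degree bound, we use only one property of the graph.

**Definition 6.** $G$ is *sparse* if every subgraph with $m\le\ln^5n$ vertices has at most $(1+\eta)m$ edges.

**Lemma 7.** *Every graph of girth $g\ge C\ln\ln n$ is sparse. So is a random $\Delta$-regular graph, with probability $1-o(1)$.*

*Proof.* A graph of girth at least $g$ and average degree $D\ge2$ has at least $(D-1)^{\lfloor(g-1)/2\rfloor}$ vertices [4]. Since $C\ge10/\eta$, a subgraph with more than $(1+\eta)m$ edges has $m>e^{\eta g/2}\ge\ln^5n$.

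In the configuration model, the probability that some $m\le\ln^5n$ vertices span at least $j=\lceil(1+\eta)m\rceil$ edges is at most
$$\binom nm\binom{\Delta m}{j}\left(\frac{2m}n\right)^j\le\left(e2^{\Delta+2}(m/n)^\eta\right)^m.$$
These bounds sum to $o(1)$, and the model yields a simple graph with probability bounded away from zero. □

## 3 Proof of Convergence to a Proper Coloring

### 3.1 Disagreement Percolation

We need only the crudest bound on the spread of information, in which every update may pass on a disagreement.

Let $U\subseteq V$ and $w\notin U$, and let $B$ be the ball of radius $\rho$ about $w$ in $G-U$. Fix a time interval of length $\tau$. Say that $w$ *leaks* if $G-U$ contains a walk $w=u_0,u_1,\dots,u_\rho$ such that $u_{\rho-1},\dots,u_1,u_0$ ring in this order during the interval. This event depends only on the clocks in $B$.

**Lemma 8.** *Suppose that two processes start with the same colors on $B$, show the same colors on $U$ throughout the interval, and use the same clocks and marks at the vertices of $B$ at distance less than $\rho$ from $w$. If $w$ does not leak, then in both processes $w$ has the same available colors at each of its rings, and the same color at all times. If $\rho\ge8\Delta\tau$, then $w$ leaks with probability at most $e^{-\rho}$.*

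*Proof.* Suppose that at some ring of $u_0=w$, a neighbor $u_1$ has different colors in the two processes. Then $u_1\notin U$. Go back to the ring of $u_1$ that created this disagreement. Just before that ring the processes agreed at $u_1$, so they disagreed at a neighbor $u_2$. Since $u_j$ is within distance $j$ of $w$, we can continue until we reach $u_\rho$. So $w$ leaks.

The expected number of walks with such rings is at most $\Delta^\rho\tau^\rho/\rho!\le(e\Delta\tau/\rho)^\rho\le e^{-\rho}$. □

### 3.2 Local Uniformity Properties

Divide time into *blocks* $I_i=[iT,(i+1)T)$ for $i\ge0$. A *cell* is a pair $(v,i)$.

**Definition 9.** A vertex $v$ is *poor* at time $t$ if $|A(X_t,v)|<L$, or if $t\ge T$ and $|A(X_t,v)|<(1-\gamma)ke^{-d(v)/k}$. The cell $(v,i)$ is *bad* if $v$ is poor at some time in $I_i$. The first such time is its *onset*.

A neighbor $w$ of $v$ is a *witness* for the bad cell $(v,i)$ if $(w,i-1)$ or $(w,i)$ is bad and has a strictly earlier onset. A bad cell with fewer than 12 witnesses is a *seed*.

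The main estimate is the following.

**Theorem 10.** *Let $G$ be sparse. For every set $S$ of at most $r^2$ cells,*
$$\Pr(\text{every cell of }S\text{ is a seed})\le\exp(-\sqrt L\,|S|/4).$$

Its proof occupies Section 4.

### 3.3 From seeds to bad cells

Let $\lambda=\sqrt L/10$. In the rest of Section 3 we consider only cells $(v,i)$ with $iT\le n^{\ln n}$.

**Lemma 11.** *Let $G$ be sparse. There is an event $\mathcal G$ with $\Pr(\overline{\mathcal G})\le n^{-\ln n}$ such that, for every set $S$ of at most $r$ cells,*
$$\Pr(\mathcal G\text{ holds and every cell of }S\text{ is bad})\le e^{-\lambda|S|}.$$

*Proof.* For each bad cell that is not a seed, choose 12 witnesses by some fixed rule, and for each witness choose a bad cell as in Definition 9. Call these 12 cells its *causes*. The *history* $h(S)$ of a set $S$ of bad cells is the smallest set that contains $S$ and the causes of all its own members. It is finite.

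We claim that if a history has $N\le r^2$ cells, then at least $N/2$ of them are seeds. Consider the subgraph of $G$ induced by its vertices. Each of its subgraphs has average degree less than 3, so it has an orientation with all out-degrees at most 2. Link each cell of the history to its causes. No pair is linked twice, because a cause has a strictly earlier onset. Charge each link to the cell whose vertex is the tail of the underlying edge. Linked cells lie in equal or consecutive blocks, so each cell is charged at most 6 times. Each non-seed contributes 12 links, and the claim follows.

Given $S$, we can describe its history by visiting the cells in order of discovery, and either declaring each one a seed or listing its causes. There are at most $(1+(2\Delta)^{12})^N\le\Delta^{13N}$ descriptions with $N$ cells. By Theorem 10, for every $m\ge1$,
$$\Pr\left(\text{all of }S\text{ is bad and }m\le|h(S)|\le r^2\right)\le\sum_{N\ge m}\left(\Delta^{13}e^{-\sqrt L/8}\right)^N\le e^{-\lambda m}.\tag{2}$$

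Let $\mathcal G$ be the event that the history of each single bad cell has at most $r$ cells. If $\mathcal G$ fails, take an offending cell with the earliest onset. Its causes do not offend, so its history has size between $r$ and $12r+1\le r^2$. By (2) and a union bound over cells,
$$\Pr(\overline{\mathcal G})\le n\cdot n^{\ln n}e^{-\lambda r}\le n^{-\ln n}.$$
On $\mathcal G$, a set $S$ of at most $r$ bad cells satisfies $|S|\le|h(S)|\le r^2$. Now apply (2) with $m=|S|$. □

### 3.4 Tracing a monochromatic edge

**Lemma 12.** *Let $G$ be sparse, let $f\in E$, and let $t\le\ln^2n$. Then*
$$\Pr(\mathcal G\text{ holds and }f\text{ is monochromatic in }X_t)\le3\Delta^4e^{-(2-\gamma)t}.$$

*Proof.* Let $m=\lfloor t/T\rfloor$. The bound is trivial if $m=0$, so assume $m\ge1$.

Suppose that $f_0=f$ is monochromatic at time $t$. If neither endpoint has rung, stop. Otherwise consider the last ring at an endpoint, say at $u_1$. There $u_1$ received the color of a neighbor, so it had no available color and its cell is bad. Its previous color then also appeared on a neighbor. So some edge $f_1$ at $u_1$ was monochromatic just before this ring, and we repeat the argument with $f_1$. Whenever a cell recurs, erase the part of the sequence between its two occurrences.

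The result is a *trail* of some length $\ell\ge0$. It consists of edges $f_0,\dots,f_\ell$ and distinct bad cells $(u_1,i_1),\dots,(u_\ell,i_\ell)$, with $u_j\in f_{j-1}\cap f_j$ and $m\ge i_1\ge\dots\ge i_\ell\ge0$. Put $i_0=m$ and $i_{\ell+1}=-1$. Neither endpoint of $f_j$ rings in any block $I_i$ with $i_{j+1}<i<i_j$.

There are at most $(2\Delta)^\ell\binom{m+\ell}{\ell}\le2^m(4\Delta)^\ell$ possible trails of length $\ell$. Each requires a specified edge to be silent in each of at least $m-\ell$ distinct blocks. These events are independent, and each has probability $e^{-2T}=\Delta^{-4}$. Let $\ell_0=\lceil\gamma m/6\rceil\le r$. Trails shorter than $\ell_0$ contribute at most
$$\sum_{\ell\le\gamma m/6}2^m(4\Delta)^\ell\Delta^{-4(m-\ell)}\le2\Delta^{-(4-\gamma)m}.$$
For the other trails, apply Lemma 11 to the first $\ell_0$ cells. They contribute at most
$$2^m(4\Delta e^{-\lambda})^{\ell_0}\le2^me^{-\lambda\gamma m/12}\le\Delta^{-4m}.$$
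Since $m>t/T-1$, the total is at most $3\Delta^4e^{-(2-\gamma/2)t}$. □

### 3.5 Proof of Main Theorem 1

By Lemma 7 we may assume that $G$ is sparse. Lemma 11, applied to a single cell, bounds the probability in (a) by $e^{-\lambda}+n^{-\ln n}\le\exp(-\Delta^{\epsilon/7})$. Part (b) follows from Lemmas 11 and 12.

For (c), take $t=\frac12(1+\gamma)\ln n$, so that $(2-\gamma)t\ge(1+\gamma/4)\ln n$. By (b) and a union bound over the edges, $X_t$ is proper with probability $1-o(1)$. The number of steps by time $t$ is Poisson with mean $nt$, so it is at most $(\frac12+\gamma)n\ln n$ with probability $1-o(1)$. A proper coloring stays proper, and (c) follows. □

## 4 Proof of Theorem 10: Analysis of the seeds

Let $W_i=I_{i-1}\cup I_i$ for $i\ge1$, and let $W_0=I_0$. Whether $(v,i)$ is a seed is determined by the trajectory during $W_i$. Windows whose indices have the same parity are disjoint, and one parity accounts for at least half of $S$. By the Markov property, it suffices to prove the following for a fixed $i$ and a set $U$ of at most $r^2$ vertices:
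$$\Pr\big((v,i)\text{ is a seed for all }v\in U\big)\le\exp(-\sqrt L\,|U|/2).\tag{3}$$
Write $W=W_i$, and let $s$ be its left endpoint. For $i\ge1$, the probability in (3) is conditional on an arbitrary value of $X_s$. For $i=0$ it is unconditional.

### 4.1 Separating the neighborhoods

A *port* is a pair $(v,w)$ with $v\in U$ and $w\in N(v)$. It is *free* if $w\notin U$ and, for every other port $(v',w')$ with $w'\notin U$, the distance from $w$ to $w'$ in $G-U$ exceeds $2R$. We then call $w$ a *free neighbor* of $v$, and write $B_w$ for the ball of radius $R$ about $w$ in $G-U$. These balls are pairwise disjoint, and the only edge between $B_w$ and $U$ is $wv$.

**Lemma 13.** *At most $5|U|$ ports are not free.*

*Proof.* Suppose that $b$ ports are not free. Form a subgraph $H$ as follows. Start with the vertices of $U$. For each non-free port $(v,w)$, add the edge $vw$. If $w\notin U$, add also a path of length at most $2R$ in $G-U$ from $w$ to $w'$, for some other port $(v',w')$. That port is not free either, so its edge belongs to $H$. We have
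$$|V(H)|\le|U|+(2R+1)b\le3R\Delta r^2\le\ln^5n.$$

Each component of $H-U$ is joined to $U$ by some number $p\ge2$ of edges. Together with these edges it contributes at least $p-1\ge p/2$ to $|E(H)|-|V(H)|$. An edge inside $U$ contributes 1 and accounts for two ports. By sparsity,
$$\frac b2-|U|\le|E(H)|-|V(H)|\le\eta\big(|U|+(2R+1)b\big)\le\eta|U|+\frac b4.$$
Hence $b\le5|U|$. □

Let $U'$ be the set of vertices of $U$ with at most 10 non-free ports. Then $|U'|\ge|U|/2$. For each $v\in U'$ we will define an event $\mathcal F_v$ such that:

1. the events $\mathcal F_v$ are independent;
2. $\Pr(\mathcal F_v)\le e^{-\sqrt L}$;
3. if $(v,i)$ is a seed, then $\mathcal F_v$ occurs.

These three properties imply (3).

### 4.2 Fixing the trajectory of a vertex

Fix $v\in U'$. Given the clock of $v$, a *script* is a right-continuous function $y:W\to[k]$ that changes only at rings of $v$.

For a script $y$ and a free neighbor $w$ of $v$, define a process $Y^{w,y}$ on $B_w$ during $W$. It starts from $X_s$. The vertex $v$ shows the colors prescribed by $y$. The vertices at distance exactly $R$ from $w$ in $G-U$ never change. All other vertices of $B_w$ are updated as usual, with their own clocks and marks. For a fixed script, the processes belonging to different free neighbors are independent.

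The *grid times* are the points $iT+j\Delta^{-2}$ of $I_i$, for integers $j\ge0$. For a grid time $t$, define $\xi_w(t,y)$ as follows.

- If $w$ rings in $[s,t]$, and has at least $L$ available colors in $Y^{w,y}$ at its last such ring, then $\xi_w(t,y)$ is the color chosen at that ring.
- If $w$ does not ring in $[s,t]$, $i=0$, and the start is uniformly random, then $\xi_w(t,y)=X_0(w)$.
- Otherwise $\xi_w(t,y)$ is a dummy symbol.

Given the clock of $v$, and for fixed $t$ and $y$, these variables are independent. Each takes any given color with probability at most $1/L$. To see this in the first case, condition on all clocks, the initial colors, and the marks of all earlier rings.

Let $Q=A(X_0,v)$ if $i=0$ and the start is fixed, and let $Q=[k]$ otherwise. In both cases $\kappa=|Q|\ge K$.

Call a free neighbor $w$ *erratic for $t$* if one of the following holds:

- $w$ leaks during $W$, with $\rho=R$;
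- $w$ rings in $(t,t+\Delta^{-2})$;
- $i\ge1$ and $w$ does not ring in $[s,t]$.

By Lemma 8 and the choice of $T$, this has probability at most $3\Delta^{-2}$, independently for different $w$.

Let $\mathcal F_v$ be the event that at least one of the following occurs.

- (i) The vertex $v$ rings more than $\sqrt L$ times in $W$.
- (ii) For some grid time, at least $L$ free neighbors of $v$ are erratic.
- (iii) For some grid time $t$ and some script $y$, fewer than $(1-\gamma/2)\kappa e^{-d(v)/\kappa}$ colors of $Q$ are missed by the variables $\xi_w(t,y)$.

*Proof of Property 1.* The event $\mathcal F_v$ depends only on the clock of $v$ and on the clocks, marks and initial colors in the balls of its free neighbors. These data are independent for different $v\in U'$. □

*Proof of Property 2.* Event (i) has probability at most $(2eT/\sqrt L)^{\sqrt L}$. For each grid time, the event in (ii) has probability at most $(3/\Delta)^L\le e^{-L}$. If (i) fails, there are at most $k^{\sqrt L+1}$ scripts. For each script and grid time, the event in (iii) has probability at most $e^{-L}$, by Lemma 5 and (1). Since $k\le2\Delta$,
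$$\Pr(\mathcal F_v)\le\left(\frac{2eT}{\sqrt L}\right)^{\sqrt L}+(T\Delta^2+1)\left(1+k^{\sqrt L+1}\right)e^{-L}\le e^{-\sqrt L}.\qquad\square$$

*Proof of Property 3.* Suppose that $(v,i)$ is a seed with onset $t^*$, and that $\mathcal F_v$ does not occur. Let $t$ be the last grid time with $t\le t^*$. Let $y$ be the actual trajectory of $v$ during $W$, which is one of the scripts.

Call a neighbor of $v$ *ordinary* if it is free, is not erratic for $t$, and is not a witness for $(v,i)$. All but at most $L+21$ neighbors are ordinary. Let $w$ be ordinary, so that $X_{t^*}(w)=X_t(w)$. There are two cases.

Suppose that $w$ rings in $[s,t]$. At its last such ring it has at least $L$ available colors in $X$. Otherwise it would have been poor just before that ring, and so would be a witness. (Almost surely no ring falls on the boundary of a block.) Since $w$ does not leak, Lemma 8 shows that it has the same available colors, and makes the same choice, in $Y^{w,y}$. Hence $X_{t^*}(w)=\xi_w(t,y)$.

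Suppose instead that $w$ does not ring in $[s,t]$. Then $i=0$ and $X_{t^*}(w)=X_0(w)$. This color lies outside $Q$ if the start is fixed, and equals $\xi_w(t,y)$ if the start is random.

So no ordinary neighbor holds a color of $Q$ that is missed by the $\xi_w(t,y)$. By (1),
$$|A(X_{t^*},v)|\ge(1-\gamma/2)\kappa e^{-d(v)/\kappa}-L-21\ge(1-\gamma)\kappa e^{-d(v)/\kappa}\ge L.$$
Since $\kappa=k$ when $i\ge1$, the vertex $v$ is not poor at time $t^*$. This is a contradiction. □

This proves (3), and with it Theorem 10.

## 5 Proof of Theorem 2: Graphs of girth five

Here failures are rare enough for a union bound over the whole graph. We use the comparison of Hayes [12] with a process in which influence only flows into the neighborhood of a vertex. We apply it to a modified dynamics that always has many choices.

In this section $K=(1+\epsilon)\Delta/\ln\ln\Delta$, and
$$L=\lfloor Ke^{-\Delta/K}/2\rfloor,\qquad T=2\ln\ln\Delta,\qquad b=\Delta/L,\qquad\Lambda=e^{2bT}.$$
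Then $b\le3(\ln\ln\Delta)(\ln\Delta)^{1/(1+\epsilon)}$. Hence $\Lambda=\Delta^{o(1)}$ and $\Delta e^{-T}=\Delta/\ln^2\Delta=o(L)$.

In the *padded* dynamics, a set of fewer than $L$ available colors is first enlarged to size $L$ by adding the smallest other colors. The new color is then chosen uniformly from the set. Adding one available color changes this distribution by at most $1/L$ in total variation. So recoloring or deleting one neighbor changes it by at most $2/L$. The padded and the true dynamics can be coupled to agree until some vertex has fewer than $L$ available colors. We therefore let $X$ be the padded dynamics, and show that this does not happen.

Fix $v$ and $t$, and let $s=\max\{0,t-T\}$. Let $Y$ be the padded dynamics started from $X_s$ at time $s$, but with every vertex ignoring its neighbors in $N(v)$. The evolution of $Y$ outside $N(v)$ is autonomous, and $N(v)$ is an independent set. So, given that evolution and the clocks, the colors last chosen by the neighbors of $v$ are independent, and each takes any value with probability at most $1/L$.

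It remains to account for the neighbors that do not ring in $[s,t]$.

- If $t\ge T$, take $Q=[k]$. There are at most $2\Delta/\ln^2\Delta$ such neighbors, except with probability $e^{-\sqrt\Delta}$.
- If $t<T$ and the start is fixed, take $Q=A(X_0,v)$. These neighbors use no color of $Q$.
- If $t<T$ and the start is random, take $Q=[k]$. Their initial colors are further independent uniform variables.

Let $\kappa=|Q|\ge K$. By Lemma 5, except with probability $2e^{-\sqrt\Delta}$,
$$|A(Y_t,v)|\ge(1-\gamma/2)\kappa e^{-d(v)/\kappa}-2\Delta/\ln^2\Delta.\tag{4}$$

Now couple $X$ and $Y$ using the same clocks and a maximal coupling at each ring. Let $D$ be the set of vertices that have disagreed so far. A ring at $u$ produces a disagreement with probability at most
$$\frac2L\big(|N(u)\cap D|+|N(u)\cap N(v)|\big).$$
Summing over $u$ shows that $|D|+\Delta$ increases at rate at most $2b(|D|+\Delta)$. By comparison with a pure birth process, its value at time $t$ is dominated by a sum of $\Delta$ independent geometric variables of mean $\Lambda$. So it exceeds $5\Delta\Lambda$ with probability at most $e^{-\Delta}$.

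Since the girth is at least 5, every vertex other than $v$ has at most one neighbor in $N(v)$, and the vertices of $N(v)$ have none. So, while $|D|+\Delta\le5\Delta\Lambda$, disagreements arise in $N(v)$ at rate at most $(2/L)(|D|+\Delta)\le10b\Lambda=\Delta^{o(1)}$. Hence, except with probability $e^{-\sqrt\Delta}$, at most $\sqrt\Delta$ neighbors of $v$ disagree at time $t$. With the same bound on the exceptional probability, at most $\sqrt\Delta$ neighbors ring in $[t,t+1/\Delta]$.

Combining these bounds with (4), except with probability $4e^{-\sqrt\Delta}$ we have
$$|A(X_{t'},v)|\ge(1-\gamma)\kappa e^{-d(v)/\kappa}\ge L\qquad\text{for all }t'\in[t,t+1/\Delta].$$
Take a union bound over the $n\le\exp(\Delta^{1/3})$ vertices and the multiples $t$ of $1/\Delta$ in $[0,\exp(\Delta^{1/3})]$. With probability at least $1-e^{-\sqrt\Delta/2}$, padding is never used in this period and the first assertion holds.

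On that event an edge can be monochromatic only if neither endpoint has rung. At time $\frac12(1+\gamma)\ln(n\Delta)$ the expected number of such edges is at most $(n\Delta)^{-\gamma}$. We convert time to steps as in Section 3.5. □

## 6 Proofs of Theorems 3 and 4: Sharpness

*Proof of Theorem 3.* We build a trap from frozen colorings of high-girth covers of $K_k$; compare [5].

There is a $k$-regular graph of girth at least $g$ with at most $4k^{g-1}$ vertices [10]. Let $\Gamma$ be its bipartite double cover. Split the edges of $\Gamma$ into perfect matchings $M_1,\dots,M_k$, viewed as involutions and indexed modulo $k$. Define a graph $F$ on $V(\Gamma)\times[k]$ by joining $(u,i)$ to $(M_{i+j}(u),j)$ for each $j\ne i$. The projection to $\Gamma$ is injective on the edges at each vertex, so $F$ is bipartite and has girth at least $g$. Color $(u,i)$ with $i$. This coloring is proper, and each vertex sees every color but its own.

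Take two adjacent vertices $x,y$, both colored 1. Join each of them to two vertices of each color $2,\dots,k$, using a new copy of $F$ for each of these $4(k-1)$ edges. The resulting graph $H$ is bipartite, has girth at least $g$, and has maximum degree $2k-1\le\Delta$. It has $N\le32k^{g+1}\le\Delta^{g+1}$ vertices.

The assignment just described is improper, and it is absorbing. Each vertex in a copy of $F$ has only its own color available. At $x$ and $y$ no color is available and color 1 is the unique least frequent color, so both rules keep it.

A uniformly random start equals this assignment with probability $k^{-N}$. From the all-1 start, the dynamics reaches it if the first updates in $H$ visit the vertices of target color other than 1, in a fixed order, and give them their target colors. Each such color is available when it is needed. In both cases $H$ is trapped with probability at least $(Nk)^{-N}\ge e^{-N^2}\ge n^{-1/2}$.

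Let $G$ consist of $\lfloor n/N\rfloor$ copies of $H$, together with isolated vertices. The copies evolve independently and $N\le\ln n$. So some copy is trapped with probability $1-o(1)$. □

*Proof of Theorem 4.* On an infinite graph of bounded degree, the estimate in Lemma 8 shows that each $X_t(v)$ is almost surely determined by finitely many clocks, marks and initial colors. So the dynamics is well defined.

(a) Let $\rho=\lceil8\Delta t\rceil$ and $n'=\lfloor e^{t^2}\rfloor$. Take the subgraph induced by the ball of radius $\rho+1$ about an endpoint of the edge. For large $t$ it has at most $\Delta^{\rho+2}\le n'$ vertices. Add isolated vertices to obtain a graph $G'$ with exactly $n'$ vertices. Its girth is at least $g\ge2C\ln t\ge C\ln\ln n'$.

Apply Theorem 1(b) to $G'$, with $\epsilon/2$ in place of $\epsilon$ and with $\gamma=\frac12$. Then compare $G$ with $G'$ by Lemma 8, taking $U=\emptyset$. The edge is monochromatic with probability at most
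$$3\Delta^4e^{-3t/2}+(n')^{-\ln n'}+2e^{-\rho},$$
which is at most $e^{-t}$ for large $t$.

(b) Rahman and Virág [21] proved that, for large $\Delta$, every independent set of the $\Delta$-regular tree that is a factor of i.i.d. has density at most $(1+\epsilon/2)\ln\Delta/\Delta$. Fix $t$ and a color $c$. The vertices of color $c$ in $X_t$ that lie on no monochromatic edge form an independent set. This set is an automorphism-equivariant function of the i.i.d. clocks, marks and initial colors, so the bound applies to it. Summing over $c$, a given vertex lies on no monochromatic edge with probability at most $(1-\epsilon)(1+\epsilon/2)\le1-\epsilon/2$. □

## References

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *Proceedings of FOCS*, 2008.

[2] D. Achlioptas, F. Iliopoulos and A. Sinclair. Beyond the Lovász local lemma: point to set correlations and their algorithmic applications. In *Proceedings of FOCS*, 2019.

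[3] M. Aizenman and J. L. Lebowitz. Metastability effects in bootstrap percolation. *Journal of Physics A*, 21:3801–3813, 1988.

[4] N. Alon, S. Hoory and N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics*, 18:53–57, 2002.

[5] M. Bonamy, N. Bousquet and G. Perarnau. Frozen $(\Delta+1)$-colourings of bounded degree graphs. *Combinatorics, Probability and Computing*, 30, 2021.

[6] X. Chen and K. Liu. A spectral local-to-global principle for spin systems on graphs with girth at least five. arXiv:2608.25491, 2026.

[7] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures and Algorithms*, 13(2):99–124, 1998.

[8] M. Dyer and A. Frieze. Randomly coloring graphs with lower bounds on girth and maximum degree. *Random Structures and Algorithms*, 23(2):167–179, 2003.

[9] M. Dyer, A. Frieze, T. P. Hayes and E. Vigoda. Randomly coloring constant degree graphs. *Random Structures and Algorithms*, 43(2):181–200, 2013.

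[10] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, 12:251–257, 1963.

[11] A. Galanis, D. Štefankovič and E. Vigoda. Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region. *Journal of the ACM*, 62(6), 2015.

[12] T. P. Hayes. Local uniformity properties for Glauber dynamics on graph colorings. *Random Structures and Algorithms*, 43(2):139–180, 2013.

[13] T. P. Hayes, J. C. Vera and E. Vigoda. Randomly coloring planar graphs with fewer colors than the maximum degree. In *Proceedings of STOC*, 450–458, 2007.

[14] E. Hurley and F. Pirot. Uniformly random colourings of sparse graphs. In *Proceedings of STOC*, 2023.

[15] V. Jain, C. Mizgerd and E. Vigoda. Sampling colorings close to the maximum degree: non-Markovian coupling and local uniformity. arXiv:2604.11938, 2026.

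[16] M. R. Jerrum. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. *Random Structures and Algorithms*, 7(2):157–165, 1995.

[17] Y. Kanoria and A. Montanari. Majority dynamics on trees and the dynamic cavity method. *Annals of Applied Probability*, 21(5):1694–1748, 2011.

[18] J. H. Kim. On Brooks' theorem for sparse graphs. *Combinatorics, Probability and Computing*, 4:97–132, 1995.

[19] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. In *Proceedings of FOCS*, 2024.

[20] M. Molloy. The list chromatic number of graphs with small clique number. *Journal of Combinatorial Theory, Series B*, 134:264–284, 2019.

[21] M. Rahman and B. Virág. Local algorithms for independent sets are half-optimal. *Annals of Probability*, 45(3):1543–1577, 2017.

[22] P. Tetali, J. C. Vera, E. Vigoda and L. Yang. Phase transition for the mixing time of the Glauber dynamics for coloring regular trees. In *Proceedings of SODA*, 1646–1656, 2010.

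[23] Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. Preprint, arXiv:2612.26738.

[24] The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. Preprint, arXiv:2612.51126.
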